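# A SHORT PROOF OF McSHANE'S SUFFICIENCY THEOREM FOR A WEAK RELATIVE MINIMUM IN THE PARAMETRIC PROBLEM OF BOLZA

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In an abnormal problem of Bolza there may be no single set of multipliers that makes the second variation positive. McShane⁽¹⁾ showed in 1942 that for a weak minimum the multipliers may be allowed to depend on the variation. His Theorem I concerns a simple admissible arc of class $C^2$ along which the side conditions have full rank. Suppose that every admissible variation which is not essentially null has multipliers satisfying the Euler, transversality and strengthened Clebsch conditions and making its second variation positive. Then the arc furnishes a proper weak relative minimum.

The proof, in his §§4–9, normalizes a sequence of competing curves and selects the multipliers after passing to the limit. It uses a reparametrization constructed by the implicit function theorem, two convergence lemmas, three semicontinuity lemmas, a completion theorem of Bliss, and separate arguments for a nonzero and a zero limit. Myers and Hestenes⁽²⁾ extended this indirect method to stronger kinds of minima, under an additional Weierstrass condition.

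The method now has a standard Hilbert space form, based on the Legendre forms of Hestenes⁽³⁾. The closest modern statement known to us is a theorem on optimal control by Bonnans, de la Vega and Dupuis⁽⁴⁾. It assumes that every critical direction, zero included, has a multiplier whose second variation is a Legendre form. McShane's hypotheses do not supply this. His second variation vanishes on an infinite-dimensional space of tangential variations, so it is not a Legendre form, and he assumes nothing about the zero direction.

Our proof rests on one observation. If the competing curves are traversed at constant speed $\sigma$, then $|\dot y|=\sigma$ can be treated as *one more differential side condition, with $\sigma$ as one more parameter*. This representation is given by a quadrature. Its equation of variation excludes the essentially null variations. Being a condition on the derivative, it also removes exactly the direction in which the Clebsch form degenerates. As a result, one estimate replaces the three semicontinuity lemmas and the separate treatment of the zero limit, and neither the implicit function theorem nor the theorem of Bliss is needed. Beyond calculus and Lebesgue integration we use only the existence theorem for linear differential equations and the weak sequential compactness of the unit ball of a Hilbert space.

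The same argument shows that the arc need not be simple, that the rank condition is needed at only one point, and that the functional grows quadratically. We do not revisit McShane's deduction of his non-parametric Theorem II from Theorem I.

We claim no novelty for the separate devices. The indirect plan is McShane's, splitting a sequence into its weak limit and a remainder belongs to the theory of Legendre forms, and constant speed is the customary normalization for geodesics. The contribution is their combination into the short proof in §§4–7.

> ⁽¹⁾ E. J. McShane, *Sufficient conditions for a weak relative minimum in the problem of Bolza*, Trans. Amer. Math. Soc., vol. 52 (1942), pp. 344–379.
>
> ⁽²⁾ F. G. Myers, *Sufficiency conditions for the problem of Lagrange*, Duke Math. J., vol. 10 (1943), pp. 73–97. M. R. Hestenes, *Sufficient conditions for the isoperimetric problem of Bolza in the calculus of variations*, Trans. Amer. Math. Soc., vol. 60 (1946), pp. 93–118, with the two companion papers on pp. 51–92; and *An indirect sufficiency proof for the problem of Bolza in nonparametric form*, ibid., vol. 62 (1947), pp. 509–535.
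>
> ⁽³⁾ M. R. Hestenes, *Applications of the theory of quadratic forms in Hilbert space to the calculus of variations*, Pacific J. Math., vol. 1 (1951), pp. 525–581. See also J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000, Chapter 3.
>
> ⁽⁴⁾ J. F. Bonnans, C. de la Vega and X. Dupuis, *First and second order optimality conditions for optimal control problems of state constrained integral equations*, arXiv:1205.3614, Theorem 33. That theorem also yields quadratic growth.

**2. The problem.** Let $R_1$ be an open set of points $(y,v)\in\mathbb R^{n+1}\times\mathbb R^{n+1}$, invariant under multiplication of $v$ by positive numbers. Let $f$ and $\phi=(\phi^1,\dots,\phi^m)$, with $m<n$, be of class $C^2$ on $R_1$ and positively homogeneous of degree 1 in $v$. Let $\theta(\alpha)\in\mathbb R$ and $T^1(\alpha),T^2(\alpha)\in\mathbb R^{n+1}$ be of class $C^2$ on an open set $R_2\subset\mathbb R^r$.

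A curve $C$ and a point $\alpha\in R_2$ form an *admissible set* if $C$ has an absolutely continuous representation $y(t)$, $t_1\le t\le t_2$, such that

$$(y,\dot y)\in R_1\ \text{ and }\ \phi(y,\dot y)=0\ \text{ a.e.},\qquad y(t_s)=T^s(\alpha)\quad(s=1,2).\tag{2.1}$$

The functional to be minimized over admissible sets is

$$J(C,\alpha)=\theta(\alpha)+\int_{t_1}^{t_2}f(y,\dot y)\,dt.\tag{2.2}$$

By homogeneity, passing to a parameter proportional to arc length preserves (2.1) and the value (2.2).

Fix an admissible set $(C_0,\alpha_0)$ in which $C_0$ has a representation $y_0$ of class $C^2$, with $\dot y_0\ne0$ and $(y_0,\dot y_0)\in R_1$ for all $t$. Again by homogeneity, the hypotheses below do not depend on which such representation is chosen. We use arc length, and write

$$[t_1,t_2]=[0,l],\qquad e=\dot y_0,\qquad |e|=1.$$

Integrals without limits are over $[0,l]$, and $\|\cdot\|_\infty$ is the essential supremum.

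A curve lies in the *first order $\epsilon$-neighborhood* of $C_0$ if it has a Lipschitzian representation $x$ on $[0,l]$ with $\|x-y_0\|_\infty<\epsilon$ and $\|\dot x-e\|_\infty<\epsilon$. The set $(C_0,\alpha_0)$ gives a *proper weak relative minimum* if, for some $\epsilon>0$, every other admissible set with $C$ in this neighborhood and $|\alpha-\alpha_0|<\epsilon$ has $J(C,\alpha)>J(C_0,\alpha_0)$.

**3. The theorem.** *Multipliers* $\lambda$ consist of a constant $\lambda^0\ge0$ and continuous functions $\lambda^1(t),\dots,\lambda^m(t)$. Put $F=\lambda^0f+\sum_\beta\lambda^\beta(t)\phi^\beta$. Partial derivatives written without arguments are evaluated at $(y_0(t),e(t))$ or at $\alpha_0$. We abbreviate

$$A(t)=\phi_y,\qquad B(t)=\phi_v,\qquad p(t)=F_v,$$

$$G(\alpha)=\lambda^0\theta(\alpha)+p(t_2)\cdot T^2(\alpha)-p(t_1)\cdot T^1(\alpha).$$

The *Euler equations* and the *transversality condition* are

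$$\dot p=F_y,\qquad G_\alpha=0.\tag{3.1}$$

The *strengthened Clebsch condition* requires that, for every $t$,

$$v\cdot F_{vv}v>0\quad\text{whenever } Bv=0 \text{ and } v \text{ is not a multiple of } e.\tag{3.2}$$

An *admissible variation set* $[\eta,u]$ consists of an absolutely continuous function $\eta:[0,l]\to\mathbb R^{n+1}$ with $\dot\eta\in L^2$ and a vector $u\in\mathbb R^r$, such that

$$A\eta+B\dot\eta=0\ \text{ a.e.},\qquad \eta(t_s)=T^s_\alpha u\quad(s=1,2).\tag{3.3}$$

It is *essentially null* if $u=0$ and $\eta=\rho e$ for some scalar function $\rho$. The *second variation* is⁽⁵⁾

$$J_2(\eta,u,\lambda)=u\cdot G_{\alpha\alpha}u+\int2\omega(t,\eta,\dot\eta)\,dt,\tag{3.4}$$

where $2\omega=\eta\cdot F_{yy}\eta+2\eta\cdot F_{yv}\dot\eta+\dot\eta\cdot F_{vv}\dot\eta$.

THEOREM. *Assume the following.*

(1) *The data and the admissible set $(C_0,\alpha_0)$ are as in §2.*

(2) *The matrix $B(t)$ has rank $m$ for at least one $t$.*

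(3) *Every admissible variation set $[\eta,u]$ which is not essentially null has multipliers $\lambda$ satisfying (3.1), (3.2) and $J_2(\eta,u,\lambda)>0$.*

*Then $(C_0,\alpha_0)$ gives $J$ a proper weak relative minimum. More precisely, there are $\epsilon,\gamma>0$ such that every admissible set with $C$ in the first order $\epsilon$-neighborhood of $C_0$ and $|\alpha-\alpha_0|<\epsilon$ satisfies*

$$J(C,\alpha)-J(C_0,\alpha_0)\ge\gamma\Big(|\alpha-\alpha_0|^2+|y(0)-y_0(0)|^2+\int|\dot y-e|^2dt\Big),\tag{3.5}$$

*where $y$ is the representation of $C$ on $[0,l]$ with constant speed.*

McShane's Theorem I is the first conclusion, in the case where $C_0$ is simple and $B(t)$ has rank $m$ for all $t$. The right side of (3.5) vanishes only at $(C_0,\alpha_0)$, so it suffices to prove (3.5).

> ⁽⁵⁾ The entries of $G_{\alpha\alpha}$ are the coefficients $b_{hk}$ as McShane uses them; see his (8.8) and (12.22).

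**4. Constant speed.** We first check that this choice of parameter keeps nearby curves near.

LEMMA 1. *Let $C_q$ lie in the first order $(1/q)$-neighborhood of $C_0$, and let $y_q$ represent $C_q$ on $[0,l]$ with constant speed $\sigma_q$. Then $\|y_q-y_0\|_\infty\to0$ and $\|\dot y_q-e\|_\infty\to0$.*

Let $x_q$ be the representation given by the definition of the neighborhood. Then $x_q=y_q\circ\tau_q$, where

$$\tau_q(t)=\frac1{\sigma_q}\int_0^t|\dot x_q|,\qquad \sigma_q=\frac1l\int|\dot x_q|\to1.$$

Thus $\|\dot\tau_q-1\|_\infty\to0$. Hence $\tau_q(t)\to t$ uniformly, and for large $q$ the map $\tau_q$ is a bi-Lipschitz map of $[0,l]$ onto itself. Almost everywhere,

$$(y_q-y_0)\circ\tau_q=x_q-y_0\circ\tau_q,\qquad (\dot y_q-e)\circ\tau_q=\dot x_q/\dot\tau_q-e\circ\tau_q.$$

Both right sides tend to zero in $\|\cdot\|_\infty$, because $y_0$ and $e$ are uniformly continuous. This proves the lemma.

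**5. The enlarged equations of variation.** The equation of variation of $|\dot y|=\sigma$ is $e\cdot\dot\eta=\kappa$, where the constant $\kappa$ is the variation of the speed. Accordingly, let $H$ be the Hilbert space of all triples $z=(\eta,u,\kappa)$ with $\eta$ absolutely continuous, $\dot\eta\in L^2$, $u\in\mathbb R^r$ and $\kappa\in\mathbb R$, normed by

$$\|z\|^2=|\eta(0)|^2+\int|\dot\eta|^2dt+|u|^2+\kappa^2.$$

Define

$$Lz=\big(A\eta+B\dot\eta,\ \ e\cdot\dot\eta-\kappa,\ \ \eta(t_1)-T^1_\alpha u,\ \ \eta(t_2)-T^2_\alpha u\big),\qquad Q_\lambda(z)=J_2(\eta,u,\lambda),$$

where the first two components of $Lz$ are taken in $L^2$. Since $\|\eta\|_\infty\le(1+\sqrt l)\|z\|$, the operator $L$ and each quadratic form $Q_\lambda$ are bounded on $H$.

LEMMA 2. (a) *If $Lz=0$ and $z\ne0$, then $[\eta,u]$ is an admissible variation set which is not essentially null.* (b) *Such a $z$ exists.*

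(a) The equation $Lz=0$ includes (3.3). Suppose that $u=0$ and $\eta=\rho e$. Then $\rho=e\cdot\eta$ is absolutely continuous, and it vanishes at both ends by (3.3). Since $\dot e\cdot e=0$, we have $\dot\rho=e\cdot\dot\eta=\kappa$. Hence $\kappa=0$ and $\rho=0$, so $z=0$.

(b) Homogeneity gives $Be=\phi(y_0,e)=0$. So at a point where $B$ has rank $m$, adjoining the row $e$ raises the rank to $m+1$. Some minor of that order is then nonzero throughout an interval $[a,b]\subset[0,l]$ with $a<b$. Split $\eta$ into the $m+1$ components $\xi$ belonging to this minor and the remaining $n-m\ge1$ components $\zeta$. On $[a,b]$ the equations

$$A\eta+B\dot\eta=0,\qquad e\cdot\dot\eta=0$$

express $\dot\xi$ linearly in $\xi,\zeta,\dot\zeta$, with continuous coefficients. For each $\zeta$ of class $C^1$ vanishing at $a$ and $b$, take the solution with $\xi(a)=0$. The linear map $\zeta\mapsto\xi(b)$ carries an infinite-dimensional space into $\mathbb R^{m+1}$, so it annihilates some $\zeta\ne0$. Extend the resulting $\eta$ by zero and take $z=(\eta,0,0)$.

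**6. An estimate from the Clebsch condition.**

LEMMA 3. *If $\lambda$ satisfies (3.2), there is a $c>0$ such that*

$$Q_\lambda(w_q)\ge c\|w_q\|^2+o(1)$$

*for every bounded sequence $w_q$ in $H$ which tends weakly to zero and has $Lw_q\to0$ in norm.*

Put $h(t,v)=|Bv|^2+(e\cdot v)^2$. On the compact set $0\le t\le l$, $|v|=1$, condition (3.2) makes $v\cdot F_{vv}v$ positive wherever $h=0$. The relatively open subsets on which $v\cdot F_{vv}v+Nh>0$, for $N=1,2,\dots$, therefore cover this set. They increase with $N$, so one of them is the whole set. Hence, for some $N$ and some $c>0$,⁽⁶⁾

$$v\cdot F_{vv}v\ge c|v|^2-Nh(t,v)\qquad\text{for all } t \text{ and } v.\tag{6.1}$$

Write $w_q=(\eta_q,u_q,\kappa_q)$. Weak convergence gives $u_q\to0$, $\kappa_q\to0$ and $\eta_q(t)\to0$ for each $t$. The $\eta_q$ are uniformly bounded, so $\eta_q\to0$ in $L^2$. The hypothesis $Lw_q\to0$ now gives $\int h(t,\dot\eta_q)\,dt\to0$. Since $\dot\eta_q$ is bounded in $L^2$, the terms of (3.4) with a factor $u_q$ or $\eta_q$ tend to zero. By (6.1),

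$$Q_\lambda(w_q)=\int\dot\eta_q\cdot F_{vv}\dot\eta_q\,dt+o(1)\ge c\int|\dot\eta_q|^2dt+o(1)=c\|w_q\|^2+o(1).$$

> ⁽⁶⁾ This is a form of Finsler's lemma; P. Finsler, Comment. Math. Helv., vol. 9 (1937), pp. 188–192. McShane uses the same covering argument, without the row $e$, for his (7.8). His Lemma 6 is likewise the model for the dimension count in Lemma 2(b).

**7. Proof of the theorem.** Suppose that for every $q$ some admissible set $(C_q,\alpha_q)$ violates the assertion (3.5) with $\epsilon=\gamma=1/q$. With $y_q$ and $\sigma_q$ as in Lemma 1, put

$$\delta_q=y_q-y_0,\qquad d_q=(\delta_q,\ \alpha_q-\alpha_0,\ \sigma_q-1)\in H,\qquad k_q=\|d_q\|.$$

Then

$$J(C_q,\alpha_q)-J(C_0,\alpha_0)<k_q^2/q.\tag{7.1}$$

Here $k_q>0$, since otherwise both sides would vanish. Let $z_q=d_q/k_q$, so that $\|z_q\|=1$.

By Lemma 1, for large $q$ and almost all $t$ the segment from $(y_0,e)$ to $(y_q,\dot y_q)$ lies in a fixed compact subset of $R_1$ on which $v\neq0$, and its length tends to zero uniformly. The Taylor remainders below are therefore uniform in $t$.

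*The constraints, to first order.* We have

$$\phi(y_q,\dot y_q)-\phi(y_0,e)=0,\qquad |\dot y_q|-|e|=\sigma_q-1,\qquad \delta_q(t_s)=T^s(\alpha_q)-T^s(\alpha_0).$$

Expanding these shows that the first two components of $Ld_q$ are $o(|\delta_q|+|\dot\delta_q|)$ uniformly in $t$, and that the last two are $o(|\alpha_q-\alpha_0|)$. Dividing by $k_q$ gives

$$Lz_q\to0\quad\text{in norm}.\tag{7.2}$$

*The functional, to second order.* Fix any multipliers satisfying (3.1). On admissible curves $F=\lambda^0f$, so

$$\lambda^0\!\int\big[f(y_q,\dot y_q)-f(y_0,e)\big]dt=\int(F_y\cdot\delta_q+p\cdot\dot\delta_q)\,dt+\int\omega(t,\delta_q,\dot\delta_q)\,dt+o(k_q^2).$$

By the Euler equations the first integral on the right is $p\cdot\delta_q\big|_{t_1}^{t_2}$. By the end conditions, adding $\lambda^0[\theta(\alpha_q)-\theta(\alpha_0)]$ to it gives $G(\alpha_q)-G(\alpha_0)$. Expanding $G$ and using $G_\alpha=0$, we obtain

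$$\lambda^0\big[J(C_q,\alpha_q)-J(C_0,\alpha_0)\big]=\tfrac12Q_\lambda(d_q)+o(k_q^2).$$

Since $\lambda^0\ge0$, inequality (7.1) yields

$$\limsup_{q\to\infty}Q_\lambda(z_q)\le0\quad\text{for each fixed }\lambda\text{ satisfying (3.1).}\tag{7.3}$$

*The contradiction.* Pass to a subsequence along which $z_q$ converges weakly to some $z$. Then $\|z\|\le1$, and $Lz=0$ by (7.2). If $z\neq0$, Lemma 2(a) lets us apply hypothesis (3) to $z$. If $z=0$, apply it instead to the element furnished by Lemma 2(b). Either way we obtain multipliers $\lambda$ satisfying (3.1) and (3.2), with $Q_\lambda(z)>0$ unless $z=0$.

The sequence $w_q=z_q-z$ satisfies the hypotheses of Lemma 3. Since it tends weakly to zero,

$$Q_\lambda(z_q)=Q_\lambda(z)+Q_\lambda(w_q)+o(1),\qquad 1=\|z\|^2+\|w_q\|^2+o(1).$$

Lemma 3 and (7.3) therefore give

$$Q_\lambda(z)+c\,(1-\|z\|^2)\le0.$$

Both terms are non-negative. The first is positive if $z\ne0$, and the second is positive if $z=0$. This contradiction proves the theorem.
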